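# Trading Random Accesses for Scans in Influence Estimation and Budgeted Profit Maximization under the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse reachable sets (RR-sets) are the standard tool for influence and profit maximization, and nearly every step of their generation is a random memory access. Batching with prefetching hides the latency of these accesses but leaves their number unchanged. We show that the number itself can be reduced, under the independent cascade model on every directed network with arbitrary edge probabilities.

Consider a network with $n$ nodes and $m$ edges, a cache of at least $L^2$ words with lines of $L\le n+m$ words, and a fixed $\epsilon>0$. Our algorithm SWEEP estimates the influence of every node to within $\epsilon$ times the largest single-node influence, with $\tilde O((n+m)/\sqrt L)$ expected cache misses.

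Next, suppose that every node is affordable and that costs differ by a factor of at most $\chi\le n$. Our algorithm CAP then solves budgeted profit maximization with $\chi(n+m)^{1+o(1)}/\sqrt L$ cache misses, whatever the budget. It earns at least $\frac12\big((1-1/e-O(\epsilon))\Gamma(S^*)-c(S^*)\big)$, where $S^*$ is optimal, $\Gamma$ is the influence and $c$ is the cost. The factor $\frac12$ disappears when costs are equal or are at most $\epsilon$ times the budget. In particular, influence maximization has a $(1-1/e-\epsilon)$-approximation with $(n+m)^{1+o(1)}/\sqrt L$ cache misses. All guarantees hold with high probability.

## 1 Introduction

Influence maximization (IM) [17] asks for $k$ seeds with the largest expected spread in a social network. Budgeted profit maximization (BPM) [1] gives each seed a cost, and maximizes spread minus cost under a budget. Scalable algorithms with guarantees for both problems sample RR-sets [7], and for IM this now takes nearly linear time for every $k$ [23, 28].

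Running time does not capture the whole cost. The authors of [1] measured that RR-set generation can spend 80% of its cycles waiting for memory. Their generator RISC interleaves several searches and prefetches their data, which gives a speedup of 3 to 4. However, each step of a search may still fetch a whole cache line in order to use one word. This raises a basic question: *does influence computation need a random access for every step?*

There is an obstacle on each side. One possible world can be processed by sorting and scanning [8], but RR-sets drawn from the same world merge with each other, and the known bounds require polynomially many worlds [22]. Independent RR-sets do not merge, but each lives in its own implicit graph, which cannot be laid out in advance.

Our solution uses both kinds of sample. It generates a $1/\lambda$ fraction of the usual number of RR-sets by random access, and cuts these searches into short windows. It then repeats the windows in $\tilde O(\lambda)$ shared worlds by scanning. The difficulty is the choice of cuts. Too few cuts let the repeated windows merge. A cut placed after a rare event makes the small initial sample unreliable. We give one rule that avoids both problems on every network.

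Our contributions are as follows, for fixed $\epsilon$ and the cache model of Section 2.1.

- We propose SWEEP, which trades random accesses for scans at any rate $\lambda$ (Theorem 4.1). It estimates all single-node influences, to within $\epsilon$ times the largest, with $\tilde O((n+m)/\sqrt L)$ expected cache misses.
- We prove that marginal gains can be truncated at $2^{O(\sqrt{\log n})}$ times the greedy threshold with negligible loss (Lemma 3.2). Consequently, $n^{o(1)}$ calls to an estimator suffice for any budget.
- We propose CAP, which solves IM, and BPM with affordable nodes and cost ratio $\chi\le n$, with $\chi(n+m)^{1+o(1)}/\sqrt L$ cache misses (Theorem 3.1). For IM we have $\chi=1$.

To our knowledge, these are the first algorithms for general independent cascade networks with polynomially sublinear cache-miss bounds when $L\ge n^{\Omega(1)}$ and $\chi=n^{o(1)}$. The results are asymptotic, and we report no experiments. The algorithms need to know $L$, and they save transfers at the price of more computation.

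## 2 Preliminary

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Write $M=n+m$ and $d_v=1+d_{\rm in}(v)$, so that $\sum_v d_v=M$.

We fix a sufficiently small constant $\epsilon>0$. The notation $\tilde O$ hides polylogarithmic factors and factors depending on $\epsilon$, whereas $O(\epsilon)$ hides only absolute constants. With high probability (w.h.p.) means with probability $1-n^{-a}$ for any chosen constant $a$. We let $\ell$ be an integer that is a sufficiently large constant multiple of $\log n$. On subnetworks we keep the original $\ell$.

### 2.1 Problem Definition

**Diffusion model.** In the independent cascade (IC) model, each edge $e$ is *live* independently with probability $p(e)$. An outcome of these coins is a *possible world*. The influence $\Gamma(S)$ is the expected number of nodes reachable from $S$ along live edges. It is monotone and submodular [17].

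**Objective.** Each node has a cost $c_v\in[c_{\min},c_{\max}]$ with $c_{\min}>0$, and $\chi=c_{\max}/c_{\min}$. Given a budget $B$ and $\theta\in\{0,1\}$, we maximize
$$\mathcal P(S)=\Gamma(S)-\theta\, c(S)\qquad\text{subject to}\quad c(S)\le B .$$
The case $\theta=1$ is BPM. The case $\theta=0$ with unit costs is IM. We write $S^*$ for an optimal solution.

**Cost model.** We use the external-memory model [3]. Data moves in lines of $L\le M$ words to a cache of at least $L^2$ words, and each transfer is a *cache miss*. A random access costs at most one miss. Scanning or sorting $h$ records costs $\tilde O(1+h/L)$ misses. Algorithms may draw uniform random reals.

We use two published results.

**Lemma 2.1.** *The strongly connected components (SCCs) of a digraph of size $h$, and a topological order of them, can be computed with $\tilde O(1+h/L)$ misses w.h.p. [8]. A topologically sorted circuit of size $h$, whose gates take minima or compare with constants, can be evaluated within the same bound by time-forward processing [5, 10].*

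**Lemma 2.2** ([6, Theorem 3.2]). *In a digraph with independently live edges, let $X$ be the set reachable from a node $z$, and let $t\ne z$. Conditioned on $t\notin X$, any two increasing functions of $X$ are nonnegatively correlated.*

### 2.2 Existing Solutions

- **RAP and RISC** [1]. RAP guarantees profit $\frac12((1-1/e)(1-\epsilon)\Gamma(S^*)-c(S^*))$ from $\tilde O(n^2)$ RR-sets in the worst case. RISC accelerates the generator SUBSIM [14] by prefetching, and makes the same accesses.
- **Nearly linear time** [23, 28]. These algorithms solve IM in $\tilde O(M)$ time by truncating graph searches. Their analyses give no saving from the line length.
- **Shared worlds** [11, 22, 26]. These methods average over stored possible worlds. The number of worlds in the guarantee of [22] is proportional to the number of diffusion steps, which can be polynomial in $n$.

### 2.3 Reverse Reachable Set

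The RR-set $R_t$ of a target $t$ consists of the nodes that reach $t$ in a random world. Hence $\Gamma(S)=\sum_t\Pr[S\cap R_t\ne\emptyset]$.

To *expand* a node is to flip the coins of the arcs that a search would follow from it. We repeatedly use the following form of deferred decisions.

**Fact 2.3.** *Suppose that a procedure expands nodes in an adaptive order, each time with fresh coins. Give each node the coins of its first expansion, and give independent coins to the nodes never expanded. The result is a correctly distributed possible world. Given the history of the procedure, the coins of unexpanded nodes have their original law.*

## 3 Solutions for BPM

In this section we treat SWEEP as a black box. Given a resolution $\rho$, it returns estimates that w.h.p. satisfy
$$|\hat\Gamma(v)-\Gamma(v)|\le\epsilon(\Gamma(v)+\rho)\quad\text{for all }v. \tag{1}$$
Its expected cost is $\tilde O((M+W)/\sqrt L)$ misses, where $W=\sum_v d_v\Gamma(v)/\rho$. This is Theorem 4.1 with $\lambda=\sqrt L$.

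### 3.1 CAP Algorithm

CAP (Clipped Ascent for Profit) raises many coordinates of a fractional solution at once, as in [9, 27]. For $x\in\mathbb R_{\ge0}^V$, seed each node $v$ independently with probability $1-e^{-x_v}$, and let $X$ be the set of activated nodes. Put $c(x)=\sum_v c_vx_v$ and
$$F(x)=\mathbb E|X|=\sum_t\mathbb E\big[1-e^{-x(R_t)}\big].$$
The function $F$ is concave, and its gradient is nonincreasing in every coordinate. It satisfies $x\cdot\nabla F(x)\le F(x)$ and $F((1+\epsilon)x)\le(1+\epsilon)F(x)$.

Let $\Delta_v$ be the influence of $v$ in the network $G-X$, with $\Delta_v=0$ for $v\in X$. Given $X$, the edges outside $X$ have their original law. Therefore $\partial_vF(x)=\mathbb E\Delta_v$.

The variable $\Delta_v$ may have a heavy tail, so we clip it. Set
$$r=1+\sqrt{\ln n},\qquad y=24\ln(1+1/\epsilon),\qquad \kappa=n^{2/r}e^{ry}/\epsilon=2^{O(\sqrt{\log n})}.$$
For a threshold $\tau$, define $\psi^\tau_v(x)=\mathbb E\min\{\Delta_v,\kappa\tau c_v\}$. This is nonincreasing in $x$.

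**Estimating $\psi$.** Draw $O(\kappa\ell/\epsilon^2)$ samples of $X$ using Lemma 2.1. Run SWEEP on each $G-X$ with $\rho=\tau c_{\min}$, and average the clipped estimates. By (1) and the Chernoff bound, w.h.p.
$$|\hat\psi_v-\psi^\tau_v|\le O(\epsilon)(\psi^\tau_v+\tau c_v)\quad\text{for all }v. \tag{2}$$

**Rounding.** Start from the probabilities $z_v=1-e^{-x_v}$. While two of them are fractional, move them in a direction that preserves $c(z)$ until one becomes integral. Choose the sign at random so that the move has mean zero. This is pipage rounding [2], and it takes one scan. It leaves a set $S$ of ones and at most one fractional node $w$. The *candidates* are the feasible sets among $\emptyset$, $S$, $\{w\}$ and $S\cup\{w\}$.

**Scoring.** Let $\bar\Gamma\ge1$ be the current guess of $\Gamma(S^*)$. To score a candidate $S'$, add a node with edges of probability 1 into $S'$, and estimate its influence $\hat\Gamma$ with $\rho=\bar\Gamma$. The score is $(\hat\Gamma-\epsilon\bar\Gamma)/(1+\epsilon)-1-\theta c(S')$. With $\mathcal P'(S')=(1-2\epsilon)\Gamma(S')-\theta c(S')$, inequality (1) gives
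$$\mathcal P'(S')-4\epsilon\bar\Gamma\ \le\ \text{score}\ \le\ \mathcal P(S'). \tag{3}$$

```
Algorithm 1: one run of CAP, for guesses Γ̄ and C̄
1  x_v ← ε·C̄·d_v / (M·c_max) for every v
2  for τ = n/c_min, (1−ε)n/c_min, ... down to the first value ≤ εΓ̄/C̄ do
3      A ← V
4      while A ≠ ∅ do
5          if c(x) > min{B, C̄} then end the run
6          round x independently ⌈ℓ/ε⌉ times and score all candidates
7          ψ̂ ← estimate of ψ^τ at the point (1+ε)x
8          A ← {v ∈ A : ψ̂_v ≥ τ·c_v}
9          x_v ← (1+ε)x_v for every v ∈ A
```

CAP tries every power of two $\bar\Gamma\in[1,2n]$ and every power of two $\bar C/c_{\min}\in[1,2n\chi]$. It makes $\ell$ runs for each pair. A run is aborted once it has used $\chi M2^{b\sqrt{\log n}}/\sqrt L$ misses, for a suitable constant $b=b(\epsilon)$. The output is the candidate with the best score, where $\emptyset$ has score 0. Line 1 is a fractional form of Zhang's degree-weighted random seeds [28].

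**Theorem 3.1.** *Fix $\epsilon$, and suppose that $c_{\max}\le B$ and $\chi\le n$. On any IC network, CAP incurs $\chi M\,2^{O(\sqrt{\log n})}/\sqrt L$ cache misses. W.h.p. it returns a feasible set $S^o$ with*
$$\mathcal P(S^o)\ge\tfrac12\Big(\big(1-\tfrac1e-O(\epsilon)\big)\Gamma(S^*)-\theta c(S^*)\Big).$$
*If all costs are equal, or if $c_{\max}\le\epsilon B$, the factor $\frac12$ can be omitted.*

For IM this gives the ratio $1-1/e-\epsilon$ after rescaling $\epsilon$. The constant $1-1/e$ is optimal in polynomial time unless P = NP [12].

### 3.2 Theoretical Analysis

We first show that clipping hides almost nothing from the greedy rule.

**Lemma 3.2.** *Let $O\ne\emptyset$, and suppose that $\psi^\tau_v(x)\le2\tau c_v$ for all $v\in O$. Then*
$$\Gamma(O)-F(x)\le\sum_{v\in O}\psi^\tau_v(x)+\epsilon F(x)+2\epsilon\,\Gamma(O).$$

**Proof.** Let $\mathcal A_v$ be the event $\Delta_v>\kappa\tau c_v$. It is decreasing in $X$, and $\alpha=\max_{v\in O}\Pr[\mathcal A_v]\le2/\kappa$.

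For a target $t$, let $\mathcal N_t$ be the event $t\notin X$. Let $v_t$ be the first node of $O\cap R_t$ in a fixed order, if there is one. Then $\Gamma(O)-F(x)\le\sum_t\Pr[\mathcal N_t,\ v_t\text{ exists}]$.

On $\mathcal N_t$, all of $R_t$ lies outside $X$. Hence $\sum_t\Pr[\mathcal N_t,\,v\in R_t,\,\neg\mathcal A_v]=\mathbb E[\Delta_v;\neg\mathcal A_v]\le\psi^\tau_v(x)$. It remains to prove
$$\sum_t\Pr[\mathcal N_t,\ v_t\text{ exists},\ \mathcal A_{v_t}]\le\epsilon F(x)+\alpha\, n^{2/r}e^{ry}\,\Gamma(O). \tag{4}$$

We prove (4) for arbitrary decreasing events. Represent the seeding by edges from a new source node, regarded as always active. By continuity we may assume that all edge probabilities are below 1. After splitting edges into parallel copies, we may assume that they are at most $1/2$.

Fix $t$, and explore $R_t$ backwards one edge at a time. Let $P_i$ and $Q^v_i$ be the conditional probabilities of $\mathcal N_t$ and $\mathcal N_t\cap\mathcal A_v$ after $i$ steps. Suppose that the next edge has tail $w$ and probability $p$. Under the current law with this edge dead, put
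$$a=\Pr[w\in X\mid\mathcal N_t],\qquad b=\Pr[w\in X\mid\mathcal N_t\cap\mathcal A_v].$$
Take these to be 0 if the conditioning event is null. Lemma 2.2 gives $b\le a$.

With the edge live, $\mathcal N_t$ holds exactly when it holds with the edge dead and $w\notin X$. In that case $X$ is unchanged. So if $\xi$ indicates that the edge is live, then
$$P_{i+1}=P_i\,\frac{1-a\xi}{1-pa},\qquad Q^v_{i+1}=Q^v_i\,\frac{1-b\xi}{1-pb}.$$

The first ratio lies in $[0,2]$, has mean 1, and has variance at least $pa^2/2$. On $[0,2]$ we have $\sqrt u\le1+(u-1)/2-(u-1)^2/12$. Thus the square root of this ratio has mean at most $e^{-pa^2/24}$. The $r$-th power of the second ratio has mean
$$\frac{1-p+p(1-b)^r}{(1-pb)^r}\le\exp\!\big(pr^2b^2/2+rp^2b^2\big)\le e^{r^2pa^2}.$$

Let $\Sigma$ be the running sum of $pa^2$. We have shown that $\sqrt{P_i}\,e^{\Sigma/24}$ and $(Q_i^v)^re^{-r^2\Sigma}$ are supermartingales. At the end, $P$ is the indicator of $\mathcal N_t$. The first supermartingale therefore gives
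$$(e^{y/24}-1)\Pr[\mathcal N_t,\ \Sigma>y]\le\sqrt{P_0}-P_0\le\Pr[t\in X].$$
So the outcomes with $\Sigma>y$ contribute at most $\epsilon F(x)$ to (4).

The second supermartingale gives $\mathbb E[(Q^v_{\rm end})^r;\Sigma\le y]\le\alpha^re^{r^2y}$. The node $v_t$ is determined by the exploration. By Hölder's inequality, the remaining outcomes contribute
$$\sum_t\mathbb E\big[Q^{v_t}_{\rm end};\ v_t\text{ exists},\ \Sigma\le y\big]\le\big(n^2\alpha^re^{r^2y}\big)^{1/r}\,\Gamma(O)^{1-1/r}.$$
Since $\Gamma(O)\ge1$, this proves (4). ∎

**Proof of Theorem 3.1.** There are polylogarithmically many runs, so the abort rule gives the bound on misses. W.h.p. all estimates are accurate, and then by (3) every score is a lower bound on the objective. It suffices to find one candidate with a large score.

Assume $S^*\ne\emptyset$, since otherwise $\emptyset$ suffices. Write $\Gamma^*=\Gamma(S^*)$ and $C=c(S^*)$, and note that $\theta C\le\Gamma^*$. Consider the guesses $\bar\Gamma\in[\Gamma^*,2\Gamma^*)$ and $\bar C\in[C,2C)$.

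*Rounding.* The multilinear extension of $\Gamma$ is convex along the rounding directions. Hence, for $c(x)\le B$,
$$\mathbb E\big[(1-z_w)\Gamma(S)+z_w\Gamma(S\cup\{w\})\big]\ge F(x),\qquad c(S)+z_wc_w\le c(x), \tag{5}$$
where $z_w=0$ if no fractional node remains. Both $S$ and $\{w\}$ are feasible, and $\Gamma$ is subadditive. Thus $F(x)-\theta c(x)\le2\mathcal P(S^*)$. In particular, $F(x)\le4\Gamma^*$ at every point that passes Line 5.

*The run is not aborted.* A node can stay in $A$ for only $\tilde O(1)$ iterations before Line 5 ends the run. There are $\tilde O(1)$ thresholds, so the run calls SWEEP $\tilde O(\kappa)$ times.

For a call from Line 7, let $x'=(1+\epsilon)x$. Line 1 and the inequality $x'\cdot\nabla F(x')\le F(x')$ give
$$\mathbb EW\le\frac{\sum_vd_v\,\partial_vF(x')}{\tau c_{\min}}\le\frac{\chi M\,F(x')}{\epsilon\bar C\tau}=O(\chi M/\epsilon^2).$$
For a scoring call, every node satisfies $\Gamma(v)\le\Gamma^*+\theta c_{\max}\le(1+\chi)\Gamma^*$, so $W=O(\chi M)$. By Markov's inequality the run finishes with probability at least $1/2$. W.h.p. one of the $\ell$ runs finishes.

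*Progress.* Suppose that Line 9 moves $x$ to $x^+\le(1+\epsilon)x$. Concavity and (2) give
$$F(x^+)-F(x)\ge\nabla F((1+\epsilon)x)\cdot(x^+-x)\ge(1-O(\epsilon))\,\tau\,\big(c(x^+)-c(x)\big).$$

Once a threshold $\tau$ is completed, every node has been removed from $A$. By (2) and monotonicity, $\psi^\tau_v((1+\epsilon)x)\le(1+O(\epsilon))\tau c_v$ for all $v$ from then on. Lemma 3.2 with $O=S^*$ yields
$$(1-O(\epsilon))\Gamma^*-F(x)\le(1+O(\epsilon))\,\tau C. \tag{6}$$
Consecutive thresholds differ by a factor $1-\epsilon$, and (6) is trivial for the first threshold. So (6) always holds for the current $\tau$. Each step therefore closes at least a fraction $(1-O(\epsilon))(c(x^+)-c(x))/C$ of the gap to $(1-O(\epsilon))\Gamma^*$.

Let $x$ be the last point reached with $c(x)\le(1-\epsilon)C$. The initial point costs at most $2\epsilon C$, so $x$ exists. If the run moves beyond $x$, then $c(x)\ge(1-2\epsilon)C$, and the recurrence gives
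$$F(x)\ge(1-1/e-O(\epsilon))\Gamma^*.$$
Otherwise the last threshold was completed at $x$, and (6) gives $F(x)\ge(1-O(\epsilon))\Gamma^*$.

*The output.* Let $\mathcal V\in[0,\Gamma^*]$ be the best value of $\mathcal P'$ among the candidates from one rounding of $x$. By (5) and subadditivity,
$$\mathbb E\mathcal V\ge\tfrac12\big((1-2\epsilon)F(x)-\theta C\big).$$
If costs are equal or $c_{\max}\le\epsilon B$, then $S\cup\{w\}$ is always feasible, and the factor $\frac12$ is not needed. With probability at least $\epsilon$ we have $\mathcal V\ge\mathbb E\mathcal V-\epsilon\Gamma^*$. So w.h.p. one of the roundings in Line 6 achieves this, and (3) completes the proof. ∎

## 4 New RR-set Generation

We now present SWEEP (Shared-World Estimation by Excursion Passes). It generates a few complete RR-sets and many fragments of RR-sets. Repeating fragments from saved states is the idea of the RESTART method for rare events [25]. What we add is a way to choose fragments that can share a world.

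### 4.1 Search Breakdown

Given $\rho$ and $\lambda$, set $N=\lceil n/(\epsilon\rho\lambda)\rceil$ and $\beta=1/(N\rho\lambda)\le\epsilon/n$. Let $H$ be the transpose of $G$ together with a new node $s$, which has an arc of probability $\beta$ to every node of $V$.

Let $\pi(u)$ be the probability that $s$ reaches $u$. If $u$ influences $j$ nodes in a world, then $s$ reaches $u$ with probability $1-(1-\beta)^j$. Therefore
$$(1-\epsilon)\Gamma(u)\le\rho\lambda\cdot N\pi(u)\le\Gamma(u). \tag{7}$$

A *task* is a pair $(x,K)$ with $x\in K$. A *trial* of the task expands $x$, and then expands every node outside $K$ that it reaches. We say that the trial *takes* those nodes outside $K$. Trials play three roles.

- **Windows.** A *scout* is a complete search from $s$ in its own world. It is carried out as a sequence of trials, called windows, which pause at previously taken nodes.
- **Shadows.** A shadow is an extra trial of an earlier task. It serves only to enlarge the set at which later windows pause.
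- **Replays.** A replay is a trial run in a world shared with other tasks. Replays provide the estimate.

### 4.2 SWEEP

Set $q=\epsilon/(2\ell)$, $\sigma=\epsilon^2/(8\ell^3)$ and $J=\lceil\lambda/\sigma\rceil$.

```
Algorithm 2: one run of SWEEP
   Stage 1 (random access)
1  K ← {s};  t ← 0
2  for scout i = 1, ..., N do
3      Q ← {s}; mark s as seen by scout i
4      while Q ≠ ∅ do
5          t ← t+1; pop x_t from Q; K_t ← K
6          run a trial of task t = (x_t, K_t)                  // window
7          push onto Q the reached nodes of K_t not yet seen by scout i
8          mark all reached nodes as seen; add the taken nodes to K
9          for each block I = {t−2^j+1, ..., t} with 2^j dividing t do
10             repeat 2⌊q|I|⌋ times                            // shadows
11                 run a trial of a uniformly random task in I
12                 add the taken nodes to K
   Stage 2 (scans)
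13 repeat J times
14     draw a world ω; select each task with probability σ
15     replay each selected task t, with private coins at x_t and ω elsewhere
16     record the nodes taken by at least one replay
17 return Z(u) = (number of worlds that recorded u)/(σJ) for every u
```

The sets $K_t$ are nested. We store them by giving each node $v$ a *deadline*, the last $t$ with $v\notin K_t$.

There are at most $T=N(n+1)$ tasks, so each task lies in at most $\ell$ blocks. Hence each task has at most $2q\ell=\epsilon$ shadows in expectation.

SWEEP makes $\ell$ groups of $\lceil\epsilon^{-3}\rceil$ independent runs. If the average number of scouts per run that reach $u$ is at least $\epsilon/8$, it uses this average. Otherwise it uses the median of the group means of $Z(u)$. It outputs $\rho\lambda$ times the chosen value.

**Theorem 4.1.** *Fix $\epsilon$. Let $1\le\lambda\le M$, let $\rho$ and $1/\rho$ be polynomially bounded in $n$, and let $W=\sum_vd_v\Gamma(v)/\rho$. On any IC network, SWEEP with its accuracy rescaled by a constant satisfies (1) w.h.p. In expectation it makes $\tilde O(1+W/\lambda)$ random accesses and incurs $\tilde O((\lambda M+W)/L)$ further cache misses.*

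**Corollary 4.2.** *For fixed $\epsilon$, all single-node influences can be estimated w.h.p. to within $\epsilon\max_v\Gamma(v)$, with $\tilde O(M/\sqrt L)$ expected cache misses.*

**Proof.** Take $\lambda=\sqrt L$. Start from $\rho=n$, and halve $\rho$ until some estimate is at least $\rho$ or until $\rho\le1$. By (1), every call has $W=O(M)$, and the last call has $\rho=O(\max_v\Gamma(v))$. Now rescale $\epsilon$. ∎

### 4.3 Theoretical Analysis

We prove three lemmas. The first shows that replays need no random access. The second shows that they rarely merge. The third shows that a few scouts supply enough tasks.

**Lemma 4.3.** *Consider a digraph of size $h$ whose nodes have deadlines, and input labels in $\{1,\dots,T,\infty\}$. Label $t$ spreads along paths whose nodes all have deadline at least $t$. The least label reaching each node can be computed with $\tilde O(1+h/L)$ misses w.h.p.*

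**Proof.** A smaller label can go wherever a larger one can, so each node needs to forward only its least label. We build a circuit recursively over an interval $I$ of labels, in the manner of Tarjan's decomposition [24]. Let $D_t$ be the subgraph induced by the nodes with deadline at least $t$.

An isolated node needs one comparison and leaves the recursion. If $I=\{t\}$, use one minimum gate per SCC of $D_t$, wired along the arcs between SCCs. Otherwise split $I$ into a lower half ending at $t$ and an upper half.

- *Lower labels.* Contract each SCC of $D_t$ to a node with deadline $t$, whose input is the least lower label among its members. Recurse on the contracted graph. This is valid because a lower label that enters such an SCC fills it.
- *Upper labels.* These stay inside $D_t$. Recurse inside each of its SCCs. The input of a node is the minimum of its own upper label and the upper outputs of its in-neighbors in other SCCs. This wiring is acyclic.

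The output at a node is the smaller of the two results.

Each arc passes to exactly one recursive call, so the circuit has size $O(h\log T)$. Each level of the recursion is built with one SCC computation on a disjoint union of graphs, followed by sorting. Finally, we sort the circuit topologically and evaluate it by Lemma 2.1. ∎

For the rest of the analysis, fix a node $u$ and write $\pi=\pi(u)$. Let $\mu_t$ be the probability that a fresh trial of task $t$ takes $u$, and let $\Lambda=\sum_t\mu_t$.

Window $t$ is such a trial. The windows of one scout take $u$ at most once, and only if that scout reaches $u$. So the terms of one scout have expected sum at most $\pi$, and $\mathbb E\Lambda\le N\pi$.

Consider one world $\omega$ of Stage 2, and imagine replaying all tasks in it. Let $\zeta_t$ indicate that the replay of task $t$ takes $u$, with $\zeta_t=0$ if there is no task $t$.

**Lemma 4.4.** $\displaystyle\mathbb E\sum_{t<t'}\zeta_t\zeta_{t'}\le\frac{8\ell^3}{\epsilon}\,\mathbb E\Lambda+\frac{\epsilon}{\lambda}$.

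**Proof.** Fix a block $I$ and the history before its $2r$ shadows, where now $r=\lfloor q|I|\rfloor$. Let $K$ and $K'$ be the taken sets before and after these shadows. Let $A$ be the set of nodes that reach $u$ in $\omega-K'$, with $A=\emptyset$ if $u\in K'$.

For node sets $D$ and $a$, run a trial of task $t$ in $H-a$, and independently flip the arcs into $a$. Let $g_t(D,a)$ be the probability that some expanded node of $D$ has a live arc into $a$. Let $g(D,a)$ be the average over $t\in I$. This function is monotone and subadditive in $D$.

Condition on Stage 1, on $A=a\ne\emptyset$, and on the arcs leaving $a$. The arcs into $a$ from outside $K'\cup a$ are dead. All other arcs with tails outside $a$ have their original law. A replay of $t\in I$ takes $u$ exactly when it enters $a$, so it does so with probability $g_t(K',a)$.

*Claim.* If $r\ge\ell$, then $\Pr[A\ne\emptyset,\ g(K',A)>2\ell/r]\le2e^{-\ell}$.

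The argument is a form of double sampling [15]. Let $D$ be $K$ together with the nodes taken by the first $r$ shadows. By subadditivity and the symmetry between the two halves of the shadows, it suffices to show
$$\Pr[A\ne\emptyset,\ g(D,A)>\ell/r]\le e^{-\ell}.$$

Generate the shadows in another way. The first expansion of a node outside $K$ uses its coins in $\omega$, and every other expansion uses fresh coins. By Fact 2.3, this preserves the joint law of the shadows and $\omega-K'$.

Let $a_0$ be the set of nodes that reach $u$ in $\omega-K$. The first shadow to enter $a_0$ follows $\omega$ to $u$, because $K_t\subseteq K$ for all $t\in I$. So if $A\ne\emptyset$, then no shadow enters $a_0$, and $A=a_0$.

Now condition on $a_0$ and on the first $r$ shadows. Each later shadow uses fresh coins at the nodes of $D$. Given that no earlier shadow entered $a_0$, it therefore enters with probability at least $g(D,a_0)$. If this exceeds $\ell/r$, then all $r$ later shadows avoid $a_0$ with probability at most $(1-\ell/r)^r\le e^{-\ell}$. This proves the claim.

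Consequently, except with probability $2e^{-\ell}$, either $A=\emptyset$ or
$$\sum_{t\in I}g_t(K',A)\le4\ell/q.$$
When $r<\ell$ this holds trivially, since then $|I|<\ell/q$.

Take a task $t'$ after the block. Since $K_{t'}\supseteq K'$, the value $\zeta_{t'}$ is determined by Stage 1, by $A$ and its arcs, and by the private coins of $t'$. Hence
$$\mathbb E\Big[\zeta_{t'}\sum_{t\in I}\zeta_t\Big]\le\frac{4\ell}{q}\,\mathbb E\zeta_{t'}+2e^{-\ell}|I|.$$
The tasks before $t'$ form a disjoint union of at most $\ell$ completed blocks. Sum over these blocks and over $t'$. The main term is $(4\ell^2/q)\,\mathbb E\Lambda$, and the error is at most $2e^{-\ell}T^2\le\epsilon/\lambda$. ∎

**Lemma 4.5.** *Suppose that $N\pi\le\epsilon/4$. There is a variable $\Lambda'\in[0,\Lambda]$, determined by Stage 1, with*
$$\mathbb E\Lambda'\ge(1-3\epsilon)N\pi,\qquad\mathbb E\Lambda'^2\le6(N\pi)^2/\epsilon.$$

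**Proof.** Let $\eta=N\pi/\epsilon\le1/4$. Fix a scout $i$ with world $\omega_i$, in which an arc $e$ is live when an independent uniform variable $U_e$ is at most $p(e)$.

*An auxiliary search.* For the analysis only, explore $\omega_i$ from $s$ in a fixed order that ignores $K$. Let $Y$ be the set of nodes known to be reachable. Each step picks an undecided arc leaving $Y$, for which we know that $U_e\le b$, with $b=1$ initially. It asks whether $U_e\le\max\{b/2,p(e)\}$.

Let $h$ be the conditional probability that $s$ reaches $u$. It is a martingale starting at $\pi$. A positive answer has probability at least $1/2$, and a negative answer cannot increase $h$. So $h$ at most doubles in a step.

Halt when $h\ge\eta$ for the first time, and call this event $\mathcal S_i$. Then $\Pr[\mathcal S_i]\le\pi/\eta$. On $\mathcal S_i$ we have $h\le2\eta$ and $u\notin Y$. If $s$ reaches $u$ in $\omega_i$, then $\mathcal S_i$ occurs.

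Let $\mathcal G_i$ be the event that all of the following hold:

1. $\mathcal S_i$ occurs.
2. The first trial to take $u$ is a window $t$ of scout $i$.
3. In $\omega_i$ there is a live path from $Y$ to $u$ whose nodes after the first avoid $Y\cup K_t$.

*Step 1: $\Pr[\mathcal G_i]\ge(1-3\epsilon)\pi$.* Follow Stage 1 until the end of the first trial that takes $u$, or until scout $i$ finishes, whichever is earlier. Define a world $\tilde\omega$ as follows. Nodes of $Y$ have their coins from $\omega_i$. Every other node has the coins of its first expansion in this period, or its coins from $\omega_i$ if it was not expanded.

Condition on the auxiliary search and on all arcs leaving $Y$. By Fact 2.3, $\tilde\omega$ has the same conditional law as $\omega_i$. So with probability exactly $\pi$, the event $\mathcal S_i$ occurs and $s$ reaches $u$ in $\tilde\omega$.

In that case, take a live path from $s$ to $u$ in $\tilde\omega$, and let $\gamma$ be its part after its last node in $Y$. Between trials, $K\setminus\{s\}$ is closed under the arcs found live at first expansions. Thus $\gamma$ avoids $K$ for as long as $u\notin K$. There are three cases.

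- *No trial takes $u$ in this period.* Then $\gamma$ consists of unexpanded nodes, so it is live in $\omega_i$. Scout $i$ would then reach $u$, which is a contradiction.
- *A window $t$ of scout $i$ takes $u$ first.* Then $\gamma$ avoids $K_t$ and has its coins from $\omega_i$. So $\mathcal G_i$ holds.
- *An earlier scout or a shadow takes $u$ first.* Shadows of the tasks of scout $i$ take $u$ with probability at most $\epsilon\pi$. The earlier scouts and their tasks are independent of $\omega_i$. So given $\omega_i$, those scouts or the shadows of their tasks take $u$ with probability at most $(1+\epsilon)N\pi$.

The third case occurs together with $\mathcal S_i$ with probability at most $\epsilon\pi+(1+\epsilon)N\pi\cdot\pi/\eta\le3\epsilon\pi$. This completes Step 1.

*Step 2: $\mathcal G_i$ is never likely at the start of a window.* Let $\mathcal F_t$ be the history at the start of a window $t$ of scout $i$, and suppose that $u\notin K_t$. The event $\mathcal G_i$ then requires a live path from $Y$ to $u$ whose nodes after the first avoid $K_t$.

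Every live arc already examined by scout $i$ has its head in $K_t$, so this path uses no examined arc. Condition on both $\mathcal F_t$ and the auxiliary search. Both impose constraints on individual variables $U_e$. The unexamined arcs therefore have the same law as they have given the auxiliary search alone. So the path exists with conditional probability at most $h\le2\eta$, and
$$\Pr[\mathcal G_i\mid\mathcal F_t]\le2\eta.$$

*Step 3.* The events $\mathcal G_i$ are disjoint. Let $\mathcal G$ be their union, and define
$$\mu'_t=\Pr[\mathcal G\text{ holds and window }t\text{ takes }u\mid\mathcal F_t]\le\mu_t,\qquad\Lambda'=\sum_t\mu'_t.$$
Step 1 gives $\mathbb E\Lambda'=\Pr[\mathcal G]\ge(1-3\epsilon)N\pi$.

The later scouts reach $u$ with probability at most $N\pi$. With Step 2, this gives $\mathbb E[\sum_{t'\ge t}\mu'_{t'}\mid\mathcal F_t]\le2\eta+N\pi\le3\eta$. Hence
$$\mathbb E\Lambda'^2\le2\,\mathbb E\sum_t\mu'_t\sum_{t'\ge t}\mu'_{t'}\le6\eta\,\mathbb E\Lambda'\le6(N\pi)^2/\epsilon.\qquad∎$$

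**Proof of Theorem 4.1.** *Accuracy.* The total number of scouts that reach $u$ is binomial. By the Chernoff bound, w.h.p. its average per run has relative error $O(\epsilon)$ if $N\pi\ge\epsilon/16$, and is below $\epsilon/8$ otherwise. So the average is accurate whenever it is used, and the median is used only when $N\pi\le\epsilon/4$.

Assume the latter, and write $\nu=N\pi+1/\lambda$. Let $P$ be the probability, given Stage 1, that one world records $u$. Then $P\le\sigma\Lambda$. The Bonferroni inequality and Lemma 4.4 give
$$\mathbb E[\Lambda-P/\sigma]\le\sigma\,\mathbb E\sum_{t<t'}\zeta_t\zeta_{t'}\le\epsilon\nu.$$
Now decompose the error of one run:
$$Z(u)-N\pi=\big(Z(u)-P/\sigma\big)+\big(\Lambda'-\mathbb E\Lambda'\big)+\big(P/\sigma-\Lambda\big)+\big(\Lambda-\Lambda'\big)+\big(\mathbb E\Lambda'-N\pi\big).$$

The first two terms have mean zero. Their variances are at most $N\pi/(\sigma J)\le\nu^2$ and $6\nu^2/\epsilon$, respectively. Each of the last three terms has expected absolute value $O(\epsilon\nu)$, by the preceding bound, Lemma 4.5 and $\mathbb E\Lambda\le N\pi$.

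The mean of $\lceil\epsilon^{-3}\rceil$ runs therefore has expected absolute error $O(\epsilon\nu)$. By Markov's inequality its error is $O(\epsilon\nu)$ with probability at least $3/4$, and so the median has this error w.h.p. Multiplying by $\rho\lambda$ and using (7) gives error $O(\epsilon)(\Gamma(u)+\rho)$. A union bound covers all $u$.

*Cost.* Expanding $v\in V$ takes $O(d_v)$ accesses. Expanding $s$ takes $O(1)$ expected accesses by geometric skipping [14]. Each scout expands each node at most once. By (7), the windows cost
$$O\Big(N+\sum_vd_vN\pi(v)\Big)=\tilde O(1+W/\lambda)$$
accesses in expectation, where we used $W\ge n/\rho$. The shadows add at most an $\epsilon$ fraction of this. Marks carry the identifier of their scout or trial, so they never need clearing.

In Stage 2, a world is drawn in one scan. The private coins are drawn by sorting the selected tasks by $x_t$ and pairing them with the adjacency lists. This produces $\tilde O(1+W/\lambda)$ records in expectation. Give each node, as its input label, the least selected task with a live private arc into it. The nodes of Line 16 are then exactly those reached by a label in Lemma 4.3.

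Each world thus costs $\tilde O((M+W/\lambda)/L)$ misses. There are $\tilde O(\lambda)$ worlds over all runs, which gives the stated bound. ∎

## 5 Additional Related Works

Approximation guarantees for profit have been studied with a cardinality constraint [16], without a constraint [18], and with a budget [1]. Our contribution concerns memory traffic, and we claim no new approximation ratio.

In external memory, Mehlhorn and Meyer [21] saved a factor of about $\sqrt L$ for breadth-first search in sparse undirected graphs, also by balancing random accesses against scans. Cao et al. [8] handle reachability in one explicit digraph. Our searches run in many implicit digraphs. Łącki et al. [20] generate random walks in parallel by joining pre-sampled segments. That method relies on a walk forgetting its past, whereas an RR-set must remember the nodes it has visited. Feng, Fu and Guo [13] approximate two-terminal reliability in polynomial time on a random-access machine.

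The exploration martingale in Lemma 3.2 is in the spirit of Aizenman, Kesten and Newman [4]. Lemmas 3.2 and 4.5 address questions related to the gluing inequality proposed by Kozma and Nitzan [19] for undirected percolation. Our proofs do not use that inequality.

## 6 Conclusion

Influence computation under the IC model does not need a random access for every step of a search. On arbitrary directed networks, SWEEP saves a factor of $\sqrt L$ in cache misses, up to logarithmic factors. CAP carries this saving over to IM, and to BPM with affordable nodes, up to a subpolynomial factor and the cost ratio $\chi$.

We have not reached the scanning bound $\tilde O(M/L)$. Attaining it, removing the dependence on $\chi$, and generating fully independent RR-sets at a comparable cost on general networks are not settled here.
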